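\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\let\proof\relax
\let\endproof\relax
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,mathtools,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\pr}{\operatorname{Proj}}
\newcommand{\gdec}{\mathcal{G}^{\mathrm{dec}}_c}
\newcommand{\ep}{\varepsilon}
\newcommand{\re}{\mathbb{R}}
\newcommand{\cg}{\mathcal{G}}
\newcommand{\cj}{\mathcal{J}}
\newcommand{\cx}{\mathcal{X}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\co}{\mathcal{O}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\bs}{\mathbb{S}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\iprod}[2]{\langle #1,\,#2\rangle}
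\newcommand*{\QEDB}{\hfill\ensuremath{\square}}
\newcommand*{\pQEDB}{\hfill\ensuremath{\blacksquare}}

\begin{document}

\title{\textbf{Deceptive Bandit Learning Revisited:\\ A Short Convergence Proof via a Dead Zone}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A player who observes a signal correlated with an opponent's random exploration can change the outcome of bandit learning. Tang, Abdelgalil, and Poveda recently proved that, in strongly monotone games, the resulting dynamics approach a \emph{deceptive Nash equilibrium} with mean-square error $\co(1/(\delta^2k)+\delta^2)$, where $k$ counts the rounds and $\delta$ is the exploration radius. We give a short, elementary proof of their convergence theorem under the same hypotheses. The idea is to track the distance from the iterates to an explicit ball of radius $\co(\delta)$. The square of this distance obeys the classical recursion for \emph{unbiased} stochastic gradient descent, which telescopes. The proof uses no auxiliary equilibrium, normal cones, Stokes' theorem, or external comparison lemma. It preserves the $\co(d^2/\ep^2)$ complexity in dimension $d$ and also gives an almost-sure error bound.
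\end{abstract}

\section{Introduction}
\label{sec_intro}
In a game with \emph{bandit feedback}, each player sees only the cost of the action profile that was played, and estimates a gradient by correlating that cost with a random perturbation of its own action \cite{flaxman,bravo}. Tang, Abdelgalil, and Poveda \cite{tap} showed that this procedure can be exploited. An opponent who adds a noisy copy of the perturbation to its own action changes the mean of the victim's estimate. Their main result \cite[Thm.~1]{tap} states that these \emph{deceptive bandit learning} (DBL) dynamics settle, in root mean square, within $\co(\delta)$ of a \emph{deceptive Nash equilibrium} (DNE), and it gives the rate at which they do so.

Two errors of order $\delta$ separate this result from the textbook analysis of stochastic gradient descent. The gradient estimates are biased, and the iterates are confined to a contracted action set that may exclude the DNE. The proof in \cite{tap} treats them separately. It introduces a second equilibrium on the contracted set and locates it by a normal-cone perturbation lemma. It bounds the bias through Stokes' theorem and carries it into the recursion through Young's inequality. That recursion is then solved by a cited comparison result for general step sizes, and by an induction with a burn-in phase for harmonic ones.

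\emph{\textbf{Contributions:}} We prove the same theorem by absorbing both errors into the radius of one ball. Its center is the image of the DNE under the contraction, so there is no second equilibrium to construct or locate. Outside the ball, the mean update points inward with the full modulus of strong monotonicity. The recursion for the squared distance to the ball therefore has no bias term, and it telescopes from the first round. The only lemma we need is a bound on the bias, which we derive from a reflection of the sphere. The argument also admits the step-size parameter $q=1$, which \cite{tap} excludes, and yields an almost-sure bound.

\emph{\textbf{Related Literature:}} The proof in \cite{tap} is the only earlier proof of the theorem that we know of. We take from it the model and the view of the bias as a bounded perturbation. Without deception, Bravo, Leslie, and Mertikopoulos \cite{bravo} obtained complexity $\co(d^2/\ep^3)$. Drusvyatskiy, Fazel, and Ratliff \cite{dfr} improved this to $\co(d^2/\ep^2)$, using two auxiliary equilibria and a Lipschitz Jacobian for the pseudogradient. Tatarenko and Kamgarpour \cite{tk22,tk23} reached the same dependence on $\ep$ with Gaussian exploration. The analysis in \cite{tk23} needs no auxiliary equilibrium, but it permits infeasible queries and assumes a twice differentiable pseudogradient.

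Each of our tools has a precedent. The contracted equilibrium and the invariance of its normal cone appear inside the perturbation lemmas \cite[Lem.~4]{dfr} and \cite[Lem.~1]{tap}. Our inequality \eqref{sign} is that invariance, applied directly to the iterates. Dead zones are a classical remedy for bounded disturbances in adaptive control \cite{peterson}, where the distance to a boundary layer also enters Lyapunov functions \cite{slotine}. Here the dead zone occurs only in the analysis. Telescoping with quadratic weights follows Lacoste-Julien, Schmidt, and Bach \cite{lsb}. Finally, the bias estimate is that of \cite[Lem.~2]{tap}, and our proof of it replaces the smoothing identity of \cite{flaxman} by a standard symmetrization.

\section{Preliminaries}
\label{sec_prelim}
We write $\N=\{1,2,\dots\}$ and $[a]_+=\max\{a,0\}$. Vectors carry the Euclidean norm and matrices the induced norm. The sets $\bs^n$ and $\B^n$ are the unit sphere and the closed unit ball of $\re^n$, and $\B_r(p)$ is the closed ball with center $p$ and radius $r$. The Euclidean projection onto a nonempty closed convex set $E$ satisfies $\norm{\pr_E(x)-z}\le\norm{x-z}$ for every $z\in E$. If $\mu$ is uniform on $\bs^n$, then
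\begin{equation}\label{iso}
    n\,\ex[\mu\mu^\top]=\id_n,
\end{equation}
because $\ex[\mu\mu^\top]$ is orthogonally invariant and has trace one.

\section{Problem Setup}
\label{sec_prob}
The model in this section and the next is that of \cite{tap}. Player $i\in\{1,2\}$ chooses $x_i\in\cx_i\subset\re^n$ and incurs the cost $J_i(x)$, where $x=(x_1,x_2)\in\cx:=\cx_1\times\cx_2$. With $\nabla_j$ denoting the gradient in $x_j$, the \emph{pseudogradient} is $\cg=(\nabla_1J_1,\nabla_2J_2)$.

\begin{assumption}\label{as_game}
For $i,j\in\{1,2\}$:
\begin{enumerate}
    \item $\cx_i$ is a compact convex set containing a ball $\B_{r_i}(p_i)$ with $r_i>0$.
    \item $J_i$ is $C^1$ near $\cx$, and $\nabla_jJ_i$ has Lipschitz constant $L_{ij}>0$ on $\cx$.
    \item $\cg$ is $\gamma$-strongly monotone for some $\gamma>0$, that is, $\iprod{\cg(x)-\cg(y)}{x-y}\ge\gamma\norm{x-y}^2$ for $x,y\in\cx$.\QEDB
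\end{enumerate}
\end{assumption}

We put $p=(p_1,p_2)$ and fix $\cj>0$ with $|J_1|,|J_2|\le\cj$ on $\cx$. The players share a step size $\eta_k$ in round $k\ge0$. The value of $\eta_0$ plays no role in the analysis.

\begin{assumption}\label{as_eta}
The step sizes $\eta_k$, $k\in\N$, are positive, tend to zero, and have infinite sum.\QEDB
\end{assumption}

\section{Bandit Feedback with Deception}
\label{sec_dec}

\subsection{The Leaked Signal}
In round $k$, player $i$ draws a direction $\mu_{i,k}\in\bs^n$, and player 2 observes $\Theta_{1,k}=\Lambda_k\mu_{1,k}+w_k$, where $\Lambda_k\in\re^{n\times n}$ and $w_k\in\re^n$ are random. Let $\cf_k$ be the $\sigma$-algebra generated by the initial profile $x_0$ and by $(\mu_{1,j},\mu_{2,j},\Lambda_j,w_j)$ for $j<k$. We abbreviate $\ex[\,\cdot\mid\cf_k]$ to $\ex_k$.

\begin{assumption}\label{as_leak}
There are a fixed matrix $\Gamma$ and constants $\bar\Lambda,\bar w>0$ such that, almost surely for every $k\ge0$:
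\begin{enumerate}
    \item Given $\cf_k$, the three random elements $\mu_{1,k}$, $\mu_{2,k}$, and $(\Lambda_k,w_k)$ are independent, and the first two are uniform on $\bs^n$.
    \item $\ex_k[\Lambda_k]=\Gamma$, $\norm{\Lambda_k}\le\bar\Lambda$, and $\norm{w_k}\le\bar w$.\QEDB
\end{enumerate}
\end{assumption}

\subsection{The Learning Dynamics}
Fix a deception gain $c\in\re$ and an exploration radius $\delta\in(0,r_c)$, where
\begin{equation*}
    \kappa:=1+|c|(\bar\Lambda+\bar w),\qquad r_c:=\min\{r_1,\,r_2/\kappa\}.
\end{equation*}
Set $\delta_1=\delta$, $\delta_2=\kappa\delta$, and $s_i=\delta_i/r_i$, so that $s_i\le\delta/r_c<1$. Define the contraction $T(y)=(T_1(y_1),T_2(y_2))$ by
\begin{equation*}
    T_i(y_i)=(1-s_i)y_i+s_ip_i,
\end{equation*}
and let $\cx_c^\delta=T(\cx)$. This is the set $\cx_1^\delta\times\cx_2^{\delta_c}$ of \cite{tap}. Convexity gives
\begin{equation}\label{feas}
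    T_i(\cx_i)+\delta_i\B^n=(1-s_i)\cx_i+s_i\B_{r_i}(p_i)\subset\cx_i.
\end{equation}
Starting from $x_0\in\cx_c^\delta$, the \emph{DBL dynamics} are
\begin{subequations}\label{dbl}
\begin{align}
    \bar x_{1,k}&=x_{1,k}+\delta\mu_{1,k},\label{play1}\\
    \bar x_{2,k}&=x_{2,k}+\delta\mu_{2,k}+c\delta(\Lambda_k\mu_{1,k}+w_k),\label{play2}\\
    x_{k+1}&=\pr_{\cx_c^\delta}\big(x_k-\eta_k\widehat G_k\big),
\end{align}
\end{subequations}
where $\widehat G_k$ has blocks $\widehat g_{i,k}=\frac n\delta J_i(\bar x_k)\mu_{i,k}$. Since $\cx_c^\delta$ is a product, each player projects its own block. By \eqref{feas}, the played profile $\bar x_k$ lies in $\cx$, so
\begin{equation}\label{second}
    \norm{\widehat G_k}^2\le\sigma^2:=2n^2\cj^2/\delta^2\quad\text{a.s.}
\end{equation}

The vector $\widehat G_k$ estimates the \emph{deceptive pseudogradient}
\begin{equation*}
    \gdec(x)=\begin{bmatrix}\nabla_1J_1(x)+c\Gamma^\top\nabla_2J_1(x)\\ \nabla_2J_2(x)\end{bmatrix},
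\end{equation*}
which has Lipschitz constant $L_c:=L_{11}+|c|\norm{\Gamma}L_{12}+L_{22}$. The difference $\gdec-\cg$ has Lipschitz constant $|c|\norm{\Gamma}L_{12}$. Hence $\gdec$ is $\gamma_c$-strongly monotone whenever
\begin{equation}\label{cbd}
    \gamma_c:=\gamma-|c|\norm{\Gamma}L_{12}>0.
\end{equation}

\begin{defn}
Under \eqref{cbd}, the DNE is the solution $x_c^*\in\cx$ of the variational inequality
\begin{equation}\label{vi}
    \iprod{\gdec(x_c^*)}{y-x_c^*}\ge0\quad\text{for all }y\in\cx.
\end{equation}
\end{defn}

This is well defined, because the variational inequality of a continuous strongly monotone map on a nonempty closed convex set has exactly one solution \cite[Thm.~2.3.3]{fp}.

\section{Main Results}
\label{sec_main}

\subsection{Mean-Square Convergence}
The following constants depend on neither $\delta$, $x_0$, nor the step sizes:
\begin{gather*}
    b=(1+\kappa)(L_{11}+|c|\bar\Lambda L_{12}+L_{22}),\\
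    m=\frac{\norm{x_c^*-p}}{r_c},\qquad K=m+\frac{b+L_cm}{\gamma_c}.
\end{gather*}
As we will see, $b\delta$ bounds the bias and $m\delta$ bounds how far $T$ moves the DNE. The next statement is \cite[Thm.~1]{tap}, with explicit constants and with $q\ge1$ in place of $q>1$.

\begin{thm}\label{thm_conv}
Let Assumptions \ref{as_game}--\ref{as_leak} and \eqref{cbd} hold, and put $R=2K^2$. For every $\delta\in(0,r_c)$ and $x_0\in\cx_c^\delta$, the iterates of \eqref{dbl} satisfy
\begin{equation}\label{limit}
    \limsup_{k\to\infty}\ex\big[\norm{x_k-x_c^*}^2\big]\le R\delta^2.
\end{equation}
If $\eta_k=q/(\gamma_ck)$ for $k\in\N$, with $q\ge1$, then
\begin{equation}\label{rate}
    \ex\big[\norm{x_k-x_c^*}^2\big]\le\frac{M}{\delta^2k}+R\delta^2
\end{equation}
for every $k\in\N$, where $M=8q^2n^2\cj^2/\gamma_c^2$.
\end{thm}

The formula for $R$ contains no factor of $n$. Making each term of \eqref{rate} at most $\ep/2$ therefore recovers the $\co(d^2/\ep^2)$ complexity of \cite[Cor.~1]{tap}, where $d=2n$.

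\begin{cor}\label{cor_complex}
In the setting of \eqref{rate}, let $0<\ep<2Rr_c^2$ and $\delta^2=\ep/(2R)$. Then $\ex[\norm{x_k-x_c^*}^2]\le\ep$ as soon as
\begin{equation*}
    k\ge\frac{4MR}{\ep^2}=\Big(\frac{4q\cj K}{\gamma_c}\Big)^2\frac{d^2}{\ep^2}.
\end{equation*}
\end{cor}

\begin{remark}
The theorem in \cite{tap} asserts only that $R$ and $M$ exist, and the values computed in its proof differ from ours. Our $M$ does not involve the diameter of $\cx$ and stays bounded as $q\downarrow1$. For large $q$ it grows quadratically, whereas the one in \cite{tap} grows linearly.\QEDB
\end{remark}

\subsection{Attraction to a Ball}
The proof shows more than \eqref{limit}: the part of the error that exceeds $K\delta$ vanishes.

\begin{cor}\label{cor_as}
In the setting of \eqref{limit}, $[\norm{x_k-x_c^*}-K\delta]_+$ tends to zero in mean square. If also $\sum_k\eta_k^2<\infty$, then $\limsup_{k\to\infty}\norm{x_k-x_c^*}\le K\delta$ almost surely.
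\end{cor}

\section{Proofs of Main Results}
\label{sec_proofs}
Relations between random variables hold almost surely.

\subsection{Proof of Theorem \ref{thm_conv}}
Define
\begin{equation*}
    z=T(x_c^*),\qquad \rho=\frac{(b+L_cm)\delta}{\gamma_c},\qquad e_k=x_k-z,
\end{equation*}
and let $D_k=[\norm{e_k}-\rho]_+$ be the distance from $x_k$ to $\B_\rho(z)$. Since $s_i\le\delta/r_c$, we have $\norm{z-x_c^*}\le m\delta$, and so
\begin{equation}\label{reduce}
    \norm{x_k-x_c^*}\le D_k+\rho+m\delta=D_k+K\delta.
\end{equation}
Thus $\ex[\norm{x_k-x_c^*}^2]\le2V_k+R\delta^2$, where $V_k=\ex[D_k^2]$ is finite by compactness. It remains to bound $V_k$.

\emph{Step 1: The drift.} Write $x_k=T(y)$ with $y\in\cx$. Then
\begin{align*}
    e_k={}&(1-s_1)\big[(y_1,x_{c,2}^*)-x_c^*\big]\\
    &+(1-s_2)\big[(x_{c,1}^*,y_2)-x_c^*\big].
\end{align*}
Applying \eqref{vi} at the two points $(y_1,x_{c,2}^*)$ and $(x_{c,1}^*,y_2)$ of $\cx$ gives
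\begin{equation}\label{sign}
    \iprod{\gdec(x_c^*)}{e_k}\ge0.
\end{equation}
By Lemma \ref{lem_bias} in the Appendix, $\ex_k[\widehat G_k]$ is within $b\delta$ of $\gdec(x_k)$. Also, $\gdec(z)$ is within $L_cm\delta$ of $\gdec(x_c^*)$. With \eqref{sign} and strong monotonicity, these facts give
\begin{align}
    \iprod{\ex_k[\widehat G_k]}{e_k}
    &\ge\iprod{\ex_k[\widehat G_k]-\gdec(x_c^*)}{e_k}\notag\\
    &\ge\iprod{\gdec(x_k)-\gdec(z)}{e_k}-\gamma_c\rho\norm{e_k}\notag\\
    &\ge\gamma_c\norm{e_k}\big(\norm{e_k}-\rho\big).\label{drift}
\end{align}

\emph{Step 2: The dead zone.} Let $u_k=D_ke_k/\norm{e_k}$, with $u_k=0$ if $e_k=0$. This vector is $\cf_k$-measurable, with $\norm{u_k}=D_k$ and $\norm{e_k-u_k}\le\rho$. Moreover,
\begin{equation*}
    \iprod{\ex_k[\widehat G_k]}{u_k}\ge\gamma_cD_k^2,
\end{equation*}
trivially if $D_k=0$ and by \eqref{drift} otherwise. Since $z\in\cx_c^\delta$, the projection does not increase the distance to $z$, so
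\begin{equation*}
    \norm{e_{k+1}}\le\norm{e_k-\eta_k\widehat G_k}\le\norm{u_k-\eta_k\widehat G_k}+\rho.
\end{equation*}
Hence $D_{k+1}\le\norm{u_k-\eta_k\widehat G_k}$. Squaring and using \eqref{second}, we get, for $k\in\N$,
\begin{equation}\label{rec}
    \ex_k[D_{k+1}^2]\le(1-2\gamma_c\eta_k)D_k^2+\sigma^2\eta_k^2.
\end{equation}

\emph{Step 3: The two bounds.} Fix $\ep>0$. For all large $k$ we have $2\gamma_c\eta_k\le1$ and $\sigma^2\eta_k\le2\gamma_c\ep$, so the expectation of \eqref{rec} gives
\begin{equation*}
    V_{k+1}-\ep\le(1-2\gamma_c\eta_k)(V_k-\ep).
\end{equation*}
The factors $1-2\gamma_c\eta_k$ are then nonnegative, and their product tends to zero because $\sum_k\eta_k=\infty$. Thus $\limsup_kV_k\le\ep$. As $\ep$ was arbitrary, $V_k\to0$, which proves \eqref{limit}.

Now let $\eta_k=q/(\gamma_ck)$ with $q\ge1$, and put $A=q^2\sigma^2/\gamma_c^2$. The expectation of \eqref{rec}, multiplied by $k^2$, gives
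\begin{equation*}
    k^2V_{k+1}\le k(k-2)V_k+A\le(k-1)^2V_k+A
\end{equation*}
for every $k\in\N$. Summing yields $k^2V_{k+1}\le kA$, and the first inequality at $k=1$ yields $V_1\le A$. Therefore $2V_k\le4A/k=M/(\delta^2k)$ for every $k\in\N$, which proves \eqref{rate}.\pQEDB

\subsection{Proof of Corollary \ref{cor_as}}
The first claim follows from \eqref{reduce} and $V_k\to0$. For the second, \eqref{rec} shows that $D_k^2+\sigma^2\sum_{j\ge k}\eta_j^2$ is a nonnegative supermartingale, so it converges almost surely. Its mean tends to zero, so its limit is zero by Fatou's lemma. Hence $D_k\to0$ almost surely, and \eqref{reduce} gives the claim.\pQEDB

\section{Conclusion}
\label{sec_conc}
The convergence theorem of \cite{tap} reduces to the analysis of unbiased stochastic gradient descent once the error is measured from a ball around the contracted DNE. The estimator's bias and the contraction of the action sets affect only the center and radius of that ball. The asymptotic, finite-time, and almost-sure bounds then all follow from the single inequality \eqref{rec}.

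\section{Appendix}
\label{sec_ap}
It remains to prove the bias bound used in Step 1.

\begin{lemma}\label{lem_bias}
For every $k\ge0$, $\norm{\ex_k[\widehat G_k]-\gdec(x_k)}\le b\delta$ almost surely.
\end{lemma}

\begin{proof}
Let $\mu$ be uniform on $\bs^n$ and let $h:\bs^n\to\re$ be $\ell$-Lipschitz. For a unit vector $v$, put $t=\iprod{\mu}{v}$. The reflection $\mu\mapsto\mu-2tv$ preserves the law of $\mu$ and reverses the sign of $t$, so
\begin{equation*}
    \ex[t\,h(\mu)]=\tfrac12\ex\big[t\big(h(\mu)-h(\mu-2tv)\big)\big]\le\ell\,\ex[t^2]=\frac{\ell}{n},
\end{equation*}
by \eqref{iso}. Since $v$ is arbitrary,
\begin{equation}\label{reflect}
    \norm{n\,\ex[h(\mu)\mu]}\le\ell.
\end{equation}

Fix $i$, and let $\ex'$ denote expectation given $\cf_k$, $\Lambda_k$, $w_k$, and $\mu_{3-i,k}$. Under this conditioning $\mu=\mu_{i,k}$ is still uniform, and \eqref{play1}--\eqref{play2} express $\bar x_k$ as an affine function $\bar x(\mu)$. For every $\mu\in\B^n$, block $j$ of $\bar x(\mu)-x_k$ has norm at most $\delta_j$. Thus $\norm{\bar x(\mu)-x_k}\le(1+\kappa)\delta$, and $\bar x(\mu)\in\cx$ by \eqref{feas}. The maps
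\begin{equation*}
    F_1=\nabla_1J_1+c\Lambda_k^\top\nabla_2J_1,\qquad F_2=\nabla_2J_2
\end{equation*}
have Lipschitz constants $\ell_1=L_{11}+|c|\bar\Lambda L_{12}$ and $\ell_2=L_{22}$ on $\cx$. By the chain rule, the function
\begin{equation*}
    h(\mu)=\delta^{-1}J_i(\bar x(\mu))-\iprod{F_i(x_k)}{\mu}
\end{equation*}
has gradient $F_i(\bar x(\mu))-F_i(x_k)$, so it is $\ell_i(1+\kappa)\delta$-Lipschitz on $\B^n$. Now \eqref{iso} and \eqref{reflect} give
\begin{equation*}
    \norm{\ex'[\widehat g_{i,k}]-F_i(x_k)}=\norm{n\,\ex'[h(\mu)\mu]}\le\ell_i(1+\kappa)\delta.
\end{equation*}
By Jensen's inequality, $\ex_k[\widehat g_{i,k}]-\ex_k[F_i(x_k)]$ obeys the same bound. Since $\ex_k[\Lambda_k]=\Gamma$, the vector $\ex_k[F_i(x_k)]$ is block $i$ of $\gdec(x_k)$. Adding the bounds for $i=1,2$ completes the proof.
\end{proof}

\end{document}
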